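# Generalized closeness testing at every distance and optimal outlier detection

Claude

*Autonomous unpublished manuscript*

***Abstract*—A *generalized closeness test* uses two samples of different lengths to decide whether two distributions over $k$ symbols are equal or at $\ell_1$ distance at least $\delta$. An *outlier detector* finds those of $m$ distributions that are $\delta$-far from the majority. We determine, up to absolute constants, the lengths that a closeness test needs for every $k$, every $\delta\in(0,2]$, and every error probability at most $1/3$. The best earlier tradeoff is tight when $\delta$ is bounded away from $2$, and we improve it by factors polynomial in $k$ as $\delta$ approaches $2$. We also determine the sample complexity of outlier detection for $\delta\le1$.**

## I. Introduction

Let $p$ and $q$ be unknown distributions over $k$ symbols such that either $p=q$ or $\|p-q\|_1\ge\delta$. Given $n_1$ samples from $p$ and $n_2\le n_1$ samples from $q$, we wish to tell which case holds, with error probability at most $\epsilon$.

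Acharya, Jafarpour, Orlitsky, and Suresh [1] gave a sublinear test for this problem and used it to detect outliers. For constant error their test needs $n_2\sqrt{n_1}$ of order $k\log^{3/2}k/\delta^3$ and $n_2$ of order $\sqrt{k\log k}/\delta^2$. Later work [2–4] reduced the requirement to

$$n_2\ \ge\ \frac{C}{\delta^2}\left(k\sqrt{\frac{\log(1/\epsilon)}{\min(k,n_1)}}+\log\frac1\epsilon\right),\tag{1}$$

which is optimal when $\delta$ is bounded away from $2$.

Bound (1) treats distributions that share half of their mass and distributions that share almost none of it alike. We show that the second case is polynomially easier, and we find the optimal tradeoff at every distance. The answer involves an effect that (1) does not show: estimating how much of $q$ a *longer* sample from $p$ would cover can lengthen the first sample, in effect, by a logarithmic factor. Our test also closes the gap between the outlier bounds of [1] for $\delta\le1$.

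## II. Related work

### A. Universal outlier detection

Error exponents over a fixed alphabet were studied in [5]. For at most $b\le m/12$ outliers, [1] showed that

$$\mathcal O\left(\max\left(\frac{k^{2/3}b^{1/3}\log k}{m^{1/3}},\sqrt{k\log k}\right)\frac{\log m}{\delta^2}\right)$$

samples per distribution suffice, and that $\Omega(\max((k/(m\delta^2))^{2/3},\sqrt k/\delta^2))$ are needed. The related problem of separating two clusters of identical distributions was solved up to logarithmic factors in [6, 7]. For exactly one outlier, the bound of [7] agrees with ours up to such factors. Our outliers may differ from each other, their number is unknown, and our bounds are tight up to constants.

### B. Closeness testing

Equal lengths were treated in [8, 9]. For unequal lengths and constant error, [2] obtained (1) for $\delta$ not too small, and [3] removed that restriction. The dependence on $\epsilon$ is from [4, Theorem 1.5], the closest earlier result. Its optimality statement has to be read with $\delta$ bounded away from $2$. When $p$ is known, distances near $2$ are treated in [10] and the recent manuscripts surveyed there. We know of no such result for two unknown distributions.

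We borrow several tools.

- Splitting symbols according to a sample, called *flattening*, is from [3].
- The statistic $Z$ below, and the control of its fluctuations by the number of non-isolated samples, are from [4].
- Extrapolating a sample goes back to [11]. Its logarithmic range, and the use of Laguerre and Bessel functions, appear in [12].
- Our lower bounds use random signs [13], shared heavy symbols [3, 8, 14], random deletion of symbols (see [10]), and moment matching [15].

## III. Notation and mathematical model

Throughout, $k\ge2$, $0<\delta\le2$, $0<\epsilon\le1/3$, and $n_1\ge n_2\ge1$. Logarithms are natural. Let

$$L\stackrel{\rm def}=\log\frac1\epsilon,\qquad \eta\stackrel{\rm def}=1-\frac\delta2 .$$

Then $\|p-q\|_1\ge\delta$ if and only if the *overlap* $\sum_i\min(p(i),q(i))$ is at most $\eta$. We call such a pair *far*. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, and $\mathrm{poi}(\lambda)$ is a Poisson variable with mean $\lambda$.

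**Closeness testing:** A possibly randomized test observes independent sequences $X^{n_1}\sim p$ and $Y^{n_2}\sim q$ over $[k]$ and outputs `same` or `diff`. A *false alarm* is the output `diff` when $p=q$. A *miss* is the output `same` for a far pair. The error is the largest probability of either event over all such pairs.

**Outlier detection:** Among $m\ge3$ distributions over $[k]$, at most $b<m/2$ are far from an unknown typical distribution $p$, and the rest equal $p$. A detector observes $n$ samples from each. Its error is the worst-case probability that its output is not exactly the set of outliers.

## IV. Results

Define

$$K=\min\left\{k,\ n_1\log\Big(e+\frac{n_1n_2}{kL}\Big)\right\},\qquad r=\max\left\{1,\frac K{\eta k}\right\},\qquad \gamma=\Big(\eta+\frac{n_2}{n_1}\Big)\Big(1+\frac k{n_2}\Big).$$

Condition $\mathsf A(c)$ consists of the three inequalities

$$n_2\ge\frac{cL}{\delta^2},\qquad n_1n_2\ge c\,kL,\qquad n_2^2\,\min\{K,\,n_1r^2\}\ge\frac{c\,\eta k^2L}{\delta^4},\tag{2}$$

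the last being void when $\eta=0$. Condition $\mathsf B(c)$ concerns very short second samples:

$$n_2\le L\qquad\text{and}\qquad n_2\log(1/\gamma)\ge cL.$$

### A. Upper bounds

*Theorem 1:* There is an absolute constant $C$ such that, if $\mathsf A(C)$ or $\mathsf B(C)$ holds, then some closeness test has error $\le\epsilon$.

Since $\min\{K,n_1r^2\}\ge\min(k,n_1)$, Theorem 1 contains (1). For $\delta\le1$ we have $r\le2$, and (2) is equivalent to (1) up to constants. The table compares the orders of $n_2$ for $\epsilon=1/3$ and $\eta=k^{-1/4}$.

| $n_1$ | by (1) | by Theorem 1 |
|---|---|---|
| $n_2$ | $k^{2/3}$ | $k^{7/12}$ |
| $k^{0.9}$ | $k^{0.55}$ | $k^{0.425}/\sqrt{\log k}$ |
| $k/\log k$ | $\sqrt{k\log k}$ | $k^{3/8}$ |

For outlier detection, let

$$n_*=\left(\frac{k^2\log(m/\epsilon)}{m\delta^4}\right)^{1/3}+\frac{\sqrt{k\log(m/\epsilon)}+\log(m/\epsilon)}{\delta^2}.$$

*Corollary 2:* For $\delta\le1$ and every $b<m/2$, some outlier detector with $\mathcal O(n_*)$ samples has error $\le\epsilon$.

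### B. Lower bounds

*Theorem 3:* There is an absolute constant $c>0$ such that, if some closeness test has error $\le\epsilon$, then $\mathsf A(c)$ or $\mathsf B(c)$ holds.

The two theorems match. Multiplying both lengths by a constant turns $\mathsf A(c)$ into $\mathsf A(C)$. It also turns $\mathsf B(c)$ into $\mathsf B(C)$, unless $n_2$ passes $L$. In that case $\gamma\le e^{-c}$ gives $n_1>k$, $n_2>\eta k$, and $\delta\gtrsim1$, so a further constant factor yields $\mathsf A(C)$.

*Corollary 4:* For $\delta\le1$ and $1\le b<m/2$, every outlier detector with error $\le\epsilon$ needs $\Omega(n_*)$ samples.

## V. Ancillary results

### A. $n_2\le L$

This range needs only direct counting, so we settle it first.

**Upper bound:** Assume $\mathsf B(C)$. Let $h=\lceil n_2/2\rceil$ and $\xi=100(\eta+L/n_1)$. Output `diff` if and only if some set of symbols contains at least $h$ samples of $Y$ and at most $n_1\xi/2$ samples of $X$.

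For a far pair, the set $S=\{i:q(i)>p(i)\}$ has $p(S)\le\eta$ and $q(S^c)\le\eta\le\gamma$. By the Chernoff bound, it contains more than $n_1\xi/2$ samples of $X$ with probability $\le e^{-50L}$. It contains fewer than $h$ samples of $Y$ with probability $\le2^{n_2}\eta^{n_2/2}\le e^{L-CL/2}$. So the miss probability is $\le\epsilon$ for large $C$.

Let $p=q$. Fix $h$ positions of $Y$, and let $S$ be the set of symbols in them. If $p(S)\ge\xi$, then $S$ contains at most $n_1\xi/2$ samples of $X$ with probability $\le e^{-n_1\xi/8}\le e^{-12L}$.

To bound $\Pr(p(S)<\xi)$, reveal the $h$ draws in order. Call a draw *special* if its symbol has probability $<2\xi/h$, or if it repeats an earlier symbol while the earlier symbols have total probability $<\xi$. Given the past, a draw is special with probability at most

$$\xi(1+2k/h)\le400\gamma L/n_2\le e^{-(C-7)L/n_2}.$$

If $p(S)<\xi$, then $S$ has fewer than $h/2$ symbols of probability $\ge2\xi/h$, so more than $h/2$ draws are special. Hence $\Pr(p(S)<\xi)\le e^{L-(C-7)L/4}$. A union bound over the at most $2^{n_2}\le e^L$ choices of positions bounds the false alarm probability by $\epsilon$.

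**Lower bound:** We show that if a test has error $\le\epsilon$ and $n_2\le L/30$, then $\mathsf B(1/6)$ holds. Let

$$s=\min(n_2,\lfloor k/2\rfloor),\qquad x=\min\{\max(\eta,n_2/n_1)/s,\ 1/k\}.$$

Let $p$ give mass $x$ to each $i<k$ and the rest to $k$. Under $P_0$, both sequences come from $p$. Under $P_1$, $Y$ is drawn from the uniform distribution on a random $s$-subset $S$ of $[k-1]$. The sequence $X$ comes from $p$ if $\eta\ge n_2/n_1$, and from $p$ conditioned on $S^c$ otherwise. The pair is far in both cases. Conditioning multiplies the probability of any $X$-sequence by at most $(1-sx)^{-n_1}\le4^{n_2}$.

If $s=n_2$, then under $P_1$ the symbols of $Y$ are distinct with probability $\ge e^{-n_2}$, and each such sequence has probability $\le(k-1)^{-n_2}$. If $s<n_2$, every $Y$-sequence has probability $\le(3/k)^{n_2}$. Thus $P_1\le(12/(kx))^{n_2}P_0$ on an event of $P_1$-probability $\ge e^{-n_2}$. Since $kx\ge\min(1,\gamma/4)$,

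$$\epsilon^{1/3}\ge2\epsilon\ge\sum\min(P_0,P_1)\ge\big(e^{-5}\min(1,\gamma)\big)^{n_2}.$$

Taking logarithms proves the claim.

### B. Poisson sampling

In $\mathrm{poi}(n)$ samples from $p$, the multiplicities are independent $\mathrm{poi}(np(i))$ variables. We use two standard tail bounds. First, $\Pr(\mathrm{poi}(\lambda)\ge2\lambda)\le e^{-\lambda/3}$. Second, a Poisson or binomial variable with mean $\lambda$ is $\le\lambda/2$ with probability $\le e^{-\lambda/8}$. In particular, $n$ samples supply independent Poisson samples of total mean $\le n/2$, except with probability $e^{-n/6}$.

## VI. Sublinear closeness test

> **Algorithm** CLOSENESS TEST
>
> Let $\ell=4L$, $n=n_2/8$, $N=\min(n_1/8,k)$, $R=\frac{nN}{k\ell}$, $t=\lfloor\min(\frac kN,\frac14\log_2R)\rfloor$, and $\hat K=tN$.
>
> **Input:** $X^{n_1}$, $Y^{n_2}$, $k$, and $\epsilon$
>
> **Output:** `same` or `diff`
>
> 1) Take $\mathrm{poi}(N)$ samples from $p$. Split each symbol $i$, seen $\mu(i)$ times, into $\mu(i)+1$ *parts*. Send each later sample to a uniformly random part of its symbol.
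> 2) Let $X_j,X_j'$ and $Y_j,Y_j'$ be the multiplicities of part $j$ in two $\mathrm{poi}(n)$ samples from $p$ and two from $q$. Let $T_j$ be their sum, $V=\sum_{j:T_j\ge2}T_j$, and
> $$Z=\sum_j\big(|X_j-Y_j|+|X_j'-Y_j'|-|X_j-X_j'|-|Y_j-Y_j'|\big).$$
> Check `C1`: $Z\le c_0\sqrt{\ell(V+\ell)}$.
> 3) If $n\le k$, let $W_j$ be the multiplicities in a fresh $\mathrm{poi}(N)$ sample from $p$. Let $g(w)=1-(-1)^w\binom{t-1}w$ and $U=\sum_{j:Y_j>0}g(W_j)$. Check `C2`: $U\ge c_1n\hat K/k$.
> 4) Output `same` if every check performed holds, and `diff` otherwise.

### A. Outline

`C1` detects a large discrepancy in collisions. A nearly disjoint pair can avoid such a discrepancy only if $q$ sits mostly on symbols that are very unlikely under $p$. `C2` detects this case: up to constants, $\mathbb E[U]$ is the expected number of parts of $Y$ that would appear in $tN$ samples from $p$, although only about $N$ are drawn. The absolute constants $c_0,c_1$ are fixed below.

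We assume $\mathsf A(C)$, and write $x\gg y$ if $x/y$ exceeds any prescribed absolute constant once $C$ is large. We may assume $k\ge64\ell$. Otherwise enlarge the alphabet to $\lceil64\ell\rceil$ symbols, for which the first inequality of (2) implies the other two. Then $N\ge64\ell$, and (2) gives

$$n\delta^2\gg\ell,\qquad R\gg1,\qquad n^2\min\{\hat K,Nr^2\}\,\delta^4\gg\eta k^2\ell,\tag{3}$$

where we used $\hat K\asymp K$. Also $N\le\hat K\le k$, and $n\le k$ implies $n\le N$.

Let $\tilde p,\tilde q$ be the distributions over parts. They have the same distance and overlap as $p,q$. Put $\alpha_j=n\tilde p(j)$, $\beta_j=n\tilde q(j)$, $\psi(x)=\min(x,x^2)$, and

$$\Gamma=\sum_j\frac{(\alpha_j-\beta_j)^2}{1+|\alpha_j-\beta_j|+\sqrt{\alpha_j+\beta_j}},\qquad \nu=\eta n\min\Big(1,\frac nN\Big).$$

### B. Proof of Theorem 1

We begin with the effect of step 1.

*Lemma 5:* Let $\mu(i)$ be independent Poisson variables with means $\ge Np(i)$. For fixed $S\subseteq[k]$ and $u>0$, with probability $\ge1-e^{-\ell}$,

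$$\sum_{i\in S}p(i)\min\Big\{1,\frac{up(i)}{\mu(i)+1}\Big\}\le\frac{32u\,p(S)+16\ell}N.$$

*Proof:* By monotonicity, assume that $\mu(i)$ has mean $\lambda=Np(i)$. Let $\rho=u/N$ and $\zeta_i=\lambda\min\{1,\rho\lambda/(\mu(i)+1)\}$. Always $\zeta_i\le\min(\lambda,\rho\lambda^2)$, and $\zeta_i\le2\rho\lambda$ when $\mu(i)\ge\lambda/2$. Using $e^x-1\le xe^x$,

$$\mathbb E[e^{\zeta_i/16}]\le e^{\rho\lambda/8}+e^{-\lambda/8}\,\frac{\rho\lambda^2}{16}\,e^{\lambda/16}\le e^{\rho\lambda/8}+\rho\lambda\le e^{2\rho\lambda}.$$

Multiply over $i\in S$ and apply Markov's inequality. ∎

We use three consequences.

- **(F1)** Except with probability $e^{-\ell}$, there are at most $5k$ parts. This needs only $\sum_i\mathbb E[\mu(i)]\le2k$.
- **(F2)** For a far pair, let $E=\{i:p(i)/2\le q(i)\le2p(i)\}$, so that $p(E)\le2\eta$. Except with probability $e^{-\ell}$, the sum of $\psi(\alpha_j)$ over the parts of $E$ is $\le64\nu+16\ell$. This is Lemma 5 with $u=n$ if $n\le N$, and follows from $\psi(x)\le x$ otherwise.
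- **(F3)** Except with a further probability $e^{-\ell}$, the parts with $\frac1{20k}\le\tilde p(j)\le\frac{128}N$ have $\tilde p$-mass $\ge1/4$. Indeed, Lemma 5 with $u=N/128$ and $S=[k]$ bounds the mass of larger parts by $1/2$, and (F1) bounds that of smaller parts by $1/4$.

From now on we condition on step 1. The next lemma is Claim 3.4 in the arXiv version of [4]; see also [16].

*Lemma 6 ([4]):* For independent $X,X'\sim\mathrm{poi}(\alpha)$ and $Y,Y'\sim\mathrm{poi}(\beta)$,

$$\mathbb E\big[|X-Y|+|X'-Y'|-|X-X'|-|Y-Y'|\big]\gtrsim\min\Big\{|\alpha-\beta|,(\alpha-\beta)^2,\frac{(\alpha-\beta)^2}{\sqrt{\alpha+\beta}}\Big\}.$$

Hence $\mathbb E[Z]\gtrsim\Gamma$. By symmetry, $\mathbb E[Z]=0$ when $p=q$.

*Lemma 7:* For a suitable $c_0$, each of the following holds with probability $\ge1-4e^{-\ell}$. If $p=q$, then `C1` holds. If the pair is far, (F2) holds, and

$$\Gamma\gg\ell,\qquad\Gamma^2\gg\ell\nu,\tag{4}$$

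then `C1` fails.

*Proof:* Let $\phi$ be the $j$th term of $Z$ or of $V$. It is $2$-Lipschitz in each of the four multiplicities and vanishes when $T_j\le1$. Let $\lambda=\alpha_j+\beta_j$. We claim that for $|s|\le1$,

$$\log\mathbb E[e^{s(\phi-\mathbb E\phi)}]\lesssim s^2\psi(\lambda).$$

For $\lambda\le1$, use $e^{s\phi}\le1+s\phi+s^2\phi^2e^{|\phi|}$ and

$$\mathbb E[\phi^2e^{|\phi|}]\le\mathbb E[4T_j^2e^{2T_j}\mathbf 1\{T_j\ge2\}]\lesssim\lambda^2.$$

For $\lambda>1$, let $D_1,\dots,D_4$ be the differences between the multiplicities and independent copies of them. By symmetrization and convexity,

$$\mathbb E[e^{s(\phi-\mathbb E\phi)}]\le\mathbb E\Big[\cosh\Big(2s\sum_i|D_i|\Big)\Big]\le\max_i\mathbb E[\cosh(8sD_i)]\le e^{2\lambda(\cosh8s-1)}.$$

This proves the claim.

Let $v=\sum_j\psi(\alpha_j+\beta_j)$. By the Chernoff bound, with probability $\ge1-4e^{-\ell}$ both $Z$ and $V$ are within $\mathcal O(\sqrt{\ell(v+\ell)})$ of their means. The $j$th term of $V$ has mean $2\lambda(1-e^{-2\lambda})\asymp\psi(\lambda)$, so on this event $V+\ell\asymp v+\ell$. A large $c_0$ now gives the first statement.

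Outside $E$ we have $|\alpha_j-\beta_j|\ge(\alpha_j+\beta_j)/3$, so the $j$th term of $\Gamma$ is $\gtrsim\psi(\alpha_j+\beta_j)$. On $E$ we have $\psi(\alpha_j+\beta_j)\le9\psi(\alpha_j)$. Hence (F2) gives $v\lesssim\Gamma+\nu+\ell$. By (4), $\mathbb E[Z]\gg\sqrt{\ell(v+\ell)}$, and `C1` fails. ∎

We turn to `C2`.

*Lemma 8:* For all $\lambda\ge0$ and integers $t\ge1$, $\mathbb E[g(\mathrm{poi}(\lambda))]\asymp\min(1,t\lambda)$.

*Proof:* Let $G$ be a Gamma variable with shape $t$ and scale $1$, so that $\mathbb E[G^s]=s!\binom{t-1+s}s$. By Vandermonde's identity,

$$1-\mathbb E[g(\mathrm{poi}(\lambda))]=e^{-\lambda}\sum_w\binom{t-1}w\frac{(-\lambda)^w}{w!}=\sum_s\binom{t-1+s}s\frac{(-\lambda)^s}{s!}=\mathbb E[J_0(2\sqrt{\lambda G})],$$

where $J_0(2\sqrt z)=\sum_s(-z)^s/(s!)^2$ is the Bessel function. It equals $1-z+\mathcal O(z^2)$ near $0$, is less than $1$ for $z>0$, and tends to $0$. Thus $1-J_0(2\sqrt z)\asymp\min(1,z)$. Finally, $\mathbb E[\min(1,\lambda G)]\asymp\min(1,t\lambda)$, by Jensen's inequality and the Paley–Zygmund bound $\Pr(G\ge t/2)\ge1/8$. ∎

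*Lemma 9:* Let $n\le k$ and $\theta=\sum_j\tilde q(j)\min(1,\hat K\tilde p(j))$. For suitable $c_1,c_2\in(0,1]$, each of the following holds with probability $\ge1-2e^{-\ell}$. If $p=q$ and (F3) holds, then `C2` holds. If $\theta\le c_2\hat K/k$, then `C2` fails.

*Proof:* By Lemma 8,

$$\mathbb E[U]\asymp\sum_j\min(1,\beta_j)\min(1,\hat K\tilde p(j))\le n\theta.$$

If $p=q$, the parts in (F3) have $\beta_j\le128$ and contribute $\gtrsim n\hat K/k$.

The terms of $U$ are independent, bounded by $2^t$ in absolute value, and zero unless $Y_j,W_j>0$. Their second moments therefore sum to $\lesssim4^t\mathbb E[U]$. By Bernstein's inequality, with probability $\ge1-2e^{-\ell}$,

$$|U-\mathbb E[U]|\le\mathbb E[U]/2+\mathcal O(4^t\ell).$$

Moreover $4^t\ell\le\sqrt R\,\ell\le n\hat K/(k\sqrt R)$, and $R\gg1$. Choose $c_1$ small, and then $c_2$ smaller. ∎

We now show that for a far pair satisfying (F1), either (4) holds, or $n\le k$ and $\theta\le c_2\hat K/k$. By (F1) and the Cauchy–Schwarz inequality,

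$$\Gamma\gtrsim\frac{n^2\delta^2}{k+n\delta+\sqrt{kn}}.\tag{5}$$

*Case 1: $n>k$.* Here $n^2\delta^4\gg k\ell$. This follows from the last inequality of (3) if $\delta\le1$, and from $n>k$ and $n\gg\ell$ otherwise. By (5),

$$\Gamma\gtrsim\min\big(n\delta,\ n^{3/2}\delta^2/\sqrt k\big)\gg\sqrt{n\ell}.$$

Since $\ell,\nu\le n$, (4) follows.

*Case 2: $n\le k$ and $\hat K\le4\eta k/c_2$.* Now $r\lesssim1$, so (3) gives $n^2N\delta^4\gg\eta k^2\ell$. Since $N\lesssim\eta k$, also $n^2\delta^4\gg k\ell$. By (5), $\Gamma\gtrsim n^2\delta^2/k$. Therefore $\Gamma\gg\ell$ and $\Gamma^2\gg\ell\eta n^2/N=\ell\nu$.

*Case 3: $n\le k$ and $\hat K>4\eta k/c_2$.* Suppose $\theta>c_2\hat K/k$. Then $\theta>4\eta$. Also $\eta>0$, since disjoint supports give $\theta=0$.

Let $B=\{j:\beta_j>2\alpha_j\}$ and $w_j=\min(1,\hat K\tilde p(j))$. We have $\tilde p(B)\le\eta$ and $\tilde q(B^c)\le2\eta$, so

$$Q\stackrel{\rm def}=\sum_{j\in B}\beta_jw_j\ge n\theta/2\gtrsim n\hat K/k.$$

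By the Cauchy–Schwarz inequality,

$$Q^2\le\sum_{j\in B}\frac{\beta_j^2}{1+\beta_j}\cdot\sum_{j\in B}(1+\beta_j)w_j^2\lesssim\Gamma\,(\eta\hat K+Q).$$

Hence $\Gamma\gtrsim\min(\Gamma_1,\Gamma_2)$, where $\Gamma_1=n\hat K/k$ and $\Gamma_2=n^2\hat K/(\eta k^2)$.

Both satisfy (4). First, $\Gamma_1\ge R\ell\gg\ell$ and $\Gamma_1\ge\eta n\ge\nu$. Second, (3) gives $\Gamma_2\gg\ell$. Since $r\lesssim\hat K/(\eta k)$, it also gives $n^2N\hat K^2\gg\eta^3k^4\ell$, which is $\Gamma_2^2\gg\ell\nu$.

The test uses Poisson samples of total mean $\le n_1/2$ from $p$ and $\le n_2/2$ from $q$, so it runs out of samples with probability $\le2e^{-\ell}$. Under either hypothesis, the two required properties among (F1)–(F3) fail with probability $\le2e^{-\ell}$. By Lemmas 7 and 9, the error is $\le10e^{-\ell}\le\epsilon$. Together with Section V-A, this proves Theorem 1. ∎

## VII. Sublinear outlier detector

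For $\delta\le1$, Case 3 never occurs, so `C1` alone is a closeness test. The long sample is then needed only in step 1, and Lemma 5 allows that sample to be contaminated.

Let $n_2$ be the number of samples per distribution. Set $n_1=mn_2$, and use the parameters of Section VI with $\epsilon/m^2$ in place of $\epsilon$. If $n_2$ is a large multiple of $n_*$, then $\mathsf A(C)$ holds.

Perform step 1 once, pooling $\mathrm{poi}(2N/m)$ samples from every distribution. More than half of the distributions are typical, so $\mathbb E[\mu(i)]\ge Np(i)$. The total mean is $2N\le2k$. Thus (F1) and (F2) remain valid.

Next take two $\mathrm{poi}(n)$ samples from each distribution, and check `C1` for every pair of indices. Each distribution supplies a total mean of at most $n_2/2$. By Lemma 7 and a union bound, with probability $\ge1-\epsilon$ no sequence is exhausted and every pair containing a typical index is decided correctly.

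On this event an outlier fails more than $m/2$ checks, and a typical index fails fewer than $m/2$. Reporting the indices of the first kind proves Corollary 2. ∎

## VIII. Lower bounds

### A. Proof of Theorem 3

By Section V-A we may assume $n_2\ge L/30$, and must prove $\mathsf A(c)$. Multiplying both lengths by a constant changes $K$ and $r$ by at most constant factors. Hence we assume $n_2\ge L$.

Call a test *weak* if its false alarm probability is $\le\epsilon$ and its miss probability is $\le1/3$. If an event has probability $\le1.01\epsilon$ under $P_0$ and $\ge0.66$ under $P_1$, the Cauchy–Schwarz inequality gives

$$\log\big(1+\chi^2(P_1\|P_0)\big)\ge\log(0.43/\epsilon)\ge L/5.\tag{6}$$

The first lemma is the standard argument of [13]. It does not use $n_2\ge L$.

*Lemma 10:* For $\delta\le1$, every weak test has $n_2\gtrsim(\sqrt{kL}+L)/\delta^2$.

*Proof:* Drop a symbol if needed to make $k$ even. Let $p$ be uniform, and let $q$ give masses $(1\pm s_i\delta)/k$ to the $i$th pair of symbols, with independent random signs $s_i$. Then

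$$1+\chi^2=\mathbb E\Big[\Big(1+\frac{2\delta^2}k\sum_is_i\Big)^{n_2}\Big]\le\exp\big(\min(n_2\delta^2,\ n_2^2\delta^4/k)\big).$$

Apply (6). ∎

The remaining bounds share one template. In this section let

$$N=64n_1,\qquad n=64n_2,\qquad N_0=\min(N,k),\qquad a=16\delta/k.$$

Let $\pi(\lambda)$ be the probability vector of $\mathrm{poi}(\lambda)$, and let $\Phi(x)=\pi(Nx)\otimes\pi'(nx)$. Since $\pi_v'=\pi_{v-1}-\pi_v$, we have $\|\pi^{(s)}\|_1\le2^s$ and

$$\|\Phi^{(s)}(x)\|_1\le2(4N)^s.\tag{7}$$

A *design* is a measure $\tau$ with finitely many atoms $(x,y)\in[0,\infty)^2$ such that:

- its total weight is $\le k/2$, and the atom $(a,0)$ has weight $\ge k/8$;
- some atom $(x,y)$ has weight $w\ge64L$ with $wy\ge2\delta$;
- $I\stackrel{\rm def}=\int_{y>0}xe^{N_0x}\,d\tau\le\eta/4$.

The weight of $(x,y)$ will be the expected number of symbols with unnormalized masses $x$ under $p$ and $y$ under $q$. Define

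$$F=n\Big\|\int(y-x)\Phi(x)\,d\tau\Big\|_1,\qquad M=\int(y-x)^2d\tau,\qquad M_*=\int(y-x)^2e^{3N\max(x,y)}d\tau.$$

*Lemma 11:* Let $k\ge512L$, let $\tau$ be a design, and suppose that a test has error $\le\epsilon$.

(a) If $I=0$ or $\eta N_0\ge32L$, then $F+n^2M\gtrsim L$.

(b) If $N\le k$ and $\eta N\ge32L$, then $F+n^2NM_*^2/\eta\gtrsim L$. When $F=0$, this holds for weak tests too.

*Proof:* For (b) only, add to $\tau$ a *heavy* component of total weight $\eta N/8$, on which $x=y=\lambda/N$ with $\lambda$ standard exponential. This leaves $F,M,M_*$ unchanged.

Each symbol $i<k$ independently draws $(x_i,y_i)$ from $\tau/(k-1)$, with the remaining probability placed on $(0,0)$. Set $x_k=y_k=\eta$. Symbol $i$ has multiplicities $\mathrm{poi}(Nx_i),\mathrm{poi}(nx_i)$ under the null hypothesis, and $\mathrm{poi}(Nx_i),\mathrm{poi}(ny_i)$ under the alternative.

*Reduction.* Let sums run over $i<k$. The first two properties of a design give $\sum_{y_i=0}x_i\ge\delta$ and $\sum y_i\ge\delta$, each except with probability $e^{-8L}$. Let $O=\sum_{y_i>0}x_i$. Then

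$$\log\mathbb E[e^{N_0O/2}]\le\int_{y>0}(e^{N_0x/2}-1)\,d\tau\le\frac{N_0I}2+\frac{\eta N_0}8\le\frac{\eta N_0}4,$$

where $\eta N_0/8$ accounts for the heavy component. So $\Pr(O>\eta)\le e^{-\eta N_0/4}\le e^{-8L}$ when $\eta N_0\ge32L$. In case (a) with $I=0$, we simply have $O=0$.

On these three events, both vectors, including symbol $k$, have total mass $\ge\delta+\eta\ge1$. Their normalizations $p,q$ satisfy

$$p(\{i:q(i)=0\})\ge\frac{\delta}{\delta+2\eta}=\frac\delta2,$$

so they are far. The Poisson samples have lengths at least $n_1$ and $n_2$, except with probability $2e^{-8L}$. Ordering them randomly and running the test therefore distinguishes the hypotheses, with each error increased by at most $5\epsilon^8\le\epsilon/100$.

Let $P_0,P_1$ be the laws of the two multiplicities of one symbol $i<k$, and let $h^2=\frac12\sum(\sqrt{P_0}-\sqrt{P_1})^2$. With $\epsilon'=1.01\epsilon$, data processing for the Hellinger affinity gives

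$$(1-h^2)^{k-1}\le2\sqrt{\epsilon'(1-\epsilon')}\le e^{-\Omega(L)}.$$

Since $k\ge512L$, it follows that $(k-1)h^2\gtrsim L$.

*Expansion.* By Taylor's theorem, $(k-1)(P_1-P_0)=\Delta_1+\Delta_2$, where $\Delta_1=n\int(y-x)\Phi(x)\,d\tau$ and

$$\Delta_2=n^2\int(y-x)^2\int_0^1(1-s)\,\pi(Nx)\otimes\pi''\big(nx+sn(y-x)\big)\,ds\,d\tau.$$

Here $\|\Delta_1\|_1=F$ and $\|\Delta_2\|_1\le2n^2M$. Since $h^2\le\frac12\|P_1-P_0\|_1$, part (a) follows.

For (b), let $\rho=n/N\le1$ and $z=2/\sqrt\rho$. The heavy component gives

$$(k-1)P_0(u,v)\ge\frac{\eta N}8\binom{u+v}v\frac{\rho^v}{(2+\rho)^{u+v+1}}\ge\frac{\eta N}{24}\,(2^uz^v)^{-2}.$$

Also $\sum_u2^u\pi_u(Nx)=e^{Nx}$. For $\lambda\le n\max(x,y)$,

$$\sum_vz^v|\pi_v''(\lambda)|\le(1+z)^2e^{(z-1)\lambda}\le\frac9\rho\,e^{2N\max(x,y)}.$$

Therefore

$$\Xi\stackrel{\rm def}=\sum_{u,v}\frac{\Delta_2(u,v)^2}{(k-1)P_0(u,v)}\le\frac{24}{\eta N}\Big(\sum_{u,v}2^uz^v|\Delta_2(u,v)|\Big)^2\lesssim\frac{n^2NM_*^2}\eta.$$

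In the bound $h^2\le\frac12\sum(P_1-P_0)^2/(P_0+P_1)$, separate the terms with $|\Delta_1|\ge|\Delta_2|$ from the rest. This gives $(k-1)h^2\le F+2\Xi$, and (b) follows.

If $F=0$, then $\chi^2(P_1\|P_0)=\Xi/(k-1)$. The laws of all the multiplicities thus have $\log(1+\chi^2)\le\Xi$, and (6) gives the statement for weak tests. ∎

We apply the lemma to three designs.

**Disjoint design.** If $k<512L$, then $n_1n_2\ge L^2\gtrsim kL$. Otherwise, put weight $k/8$ on each of $(a,0)$ and $(0,a)$. Then $I=0$ and $M\lesssim1/k$. By (7),

$$F=2\delta n\|\Phi(0)-\Phi(a)\|_1\lesssim nN/k.$$

Lemma 11(a) gives $n_1n_2\gtrsim kL$, the second inequality of (2). The first inequality follows from Lemma 10 if $\delta\le1$, and from $n_2\ge L$ otherwise. Only the third remains.

**Balanced design.** Let $C_1$ be a large absolute constant, suppose $\eta k\ge512C_1L$, and let $J=C_1a/\eta$. Put weight $k/8$ on $(a,0)$ and weight $2\delta/J=\eta k/(8C_1)$ on $(a,a+J)$. As $N_0a\le32$, we have $I\le4e^{32}\eta/C_1$, so this is a design. The first-order terms cancel, and

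$$F=0,\qquad M\lesssim\frac{\delta^2}{\eta k},\qquad M_*\lesssim\frac{\delta^2}{\eta k}\quad\text{if }N\le\eta k.\tag{8}$$

For $\delta\le1$, we conclude that every weak test satisfies

$$n_2^2\min(k,n_1)\gtrsim k^2L/\delta^4.\tag{9}$$

Indeed, $\eta\ge1/2$. If $N>\eta k$ or $\eta k<512C_1L$, then $n_1\gtrsim k$ and Lemma 10 applies. Otherwise use (8) and Lemma 11(b), noting that $\eta N\ge32L$. This proves Theorem 3 for $\delta\le1$.

Now let $\delta>1$. We already know that $n_2N_0\gtrsim kL$. If $\eta N_0<512C_1L$, then

$$n_2^2N_0\gtrsim k^2L^2/N_0\gtrsim\eta k^2L,$$

which implies the third inequality of (2). So assume $\eta N_0\ge512C_1L$.

**Moment-matched design.** This design adds a small correction to the disjoint design that makes $F$ negligible.

*Lemma 12:* Let $\delta>1$ and $\eta N_0\ge512C_1L$. For every fixed $c_3>0$, there is a design with $F\le c_3L$ and $M\lesssim r/k$. If $N\le\eta k$, it also has $M_*\lesssim r/k$. The implied constants depend only on $c_3$.

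*Proof:* Let $d=\lceil\log(e+n_1n_2/(kL))\rceil$, $H=C_2Nd$ with $C_2\ge6$, and $\vartheta=aH$. Let $\vartheta_0\le1/4$ be a small absolute constant. If $\vartheta>\vartheta_0$, then $K\asymp k$ and $r\asymp1/\eta$, so the balanced design suffices. Assume $\vartheta\le\vartheta_0$. Then $N\le k$ and $H\asymp K$.

Consider the $d+3$ nodes $0,\vartheta,\frac12,1^2,2^2,\dots,d^2$. For each node $z$ let

$$x_z=\frac zH,\qquad\sigma(z)=\frac{\vartheta\,(d!)^2/2}{\prod_{z'\ne z}(z'-z)}.$$

Then $\sigma(0)=1$. Since $\sum_j j^{-2}$ converges,

$$1\le-\sigma(\vartheta)=\prod_{z'\ge1/2}(1-\vartheta/z')^{-1}\le1+\mathcal O(\vartheta),\qquad|\sigma(1/2)|\lesssim\vartheta.$$

For $1\le j\le d$, the identity $\prod_{0\le i\le d,\,i\ne j}|i^2-j^2|=(d-j)!\,(d+j)!/2$ gives

$$|\sigma(j^2)|=\frac\vartheta{(j^2-\vartheta)(j^2-\frac12)}\prod_{i=1}^j\Big(1-\frac j{d+i}\Big)\le\frac{3\vartheta}{j^4}\,e^{-j^2/(2d)}.$$

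Because $3Nx_z\le z/(2d)$, we obtain, with constants independent of $C_1$ and $C_2$,

$$\sum_zx_z|\sigma(z)|e^{3Nx_z}\lesssim a,\qquad\sum_{z\ge1/2}|\sigma(z)|e^{3Nx_z}\lesssim\vartheta.\tag{10}$$

Define $\tau$ by placing

- weight $2\delta/a=k/8$ on $(0,a)$;
- weight $2\delta|\sigma(z)|/x_z$ on $(x_z,0)$, for each $z$ with $\sigma(z)<0$;
- weight $2\delta\sigma(z)/J$ on $(x_z,x_z+J)$, for each $z>0$ with $\sigma(z)>0$.

Every denominator is at least $a$, so the total weight is at most $\frac k8\sum_z|\sigma(z)|\le\frac k8(2+\mathcal O(\vartheta))\le\frac k2$. The node $\vartheta$ puts weight $\ge k/8$ on $(a,0)$, and the atom $(0,a)$ has the second property of a design. By (10), $I\lesssim a/J=\eta/C_1$. Hence $\tau$ is a design for large $C_1$.

Again by (10),

$$M\lesssim a+J\vartheta\lesssim\frac1k+\frac H{\eta k^2}\lesssim\frac rk.$$

If $N\le\eta k$, then $Na,NJ\lesssim1$, and (10) gives the same bound for $M_*$.

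Finally, $\int(y-x)\Phi(x)\,d\tau=2\delta\sum_z\sigma(z)\Phi(z/H)$. Up to sign, the last sum is $\vartheta(d!)^2/2$ times the divided difference of order $d+2$ of $z\mapsto\Phi(z/H)$. By the Hermite–Genocchi formula, a divided difference of order $s$ is an average of the $s$th derivative divided by $s!$. Thus (7) gives, with constants independent of $C_2$,

$$F\lesssim n\vartheta\,\frac{(d!)^2}{(d+2)!}\Big(\frac{4N}H\Big)^{d+2}\lesssim nNa\Big(\frac{4Nd}H\Big)^d\lesssim L\Big(\frac{4e}{C_2}\Big)^d.$$

The last step uses $n_1n_2/k\le Le^d$. Take $C_2$ large. ∎

Choose $c_3$ smaller than half the implied constants of Lemma 11. Part (a) then gives $n^2r\gtrsim kL$. We also have

$$n^2Nr^2\gtrsim\eta k^2L.\tag{11}$$

This follows from part (b) when $N\le\eta k$, and from $n^2r\gtrsim kL$ when $N>\eta k$.

If $r>1$, then $n^2r\gtrsim kL$ reads $n^2K\gtrsim\eta k^2L$. If $r=1$, then $K<k$, so $K\ge n_1$ and (11) gives the same bound. Together with (11), this is the third inequality of (2). ∎

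### B. Proof of Corollary 4

Suppose that a detector with $n$ samples per distribution has error $\le\epsilon$. Given $(m-1)n$ samples from $p$ and $n$ from $q$, place the latter at a uniformly random index $i$ and fill the other indices with the former. Output `diff` if and only if the detector returns $\{i\}$.

A far pair is missed with probability $\le\epsilon\le1/3$. If $p=q$, the detector's output is independent of $i$ and is nonempty with probability $\le\epsilon$. So the false alarm probability is $\le\epsilon/m$.

We therefore have a weak test with $L=\log(m/\epsilon)$, $n_1=(m-1)n$, and $n_2=n$. Lemma 10 gives $n\gtrsim(\sqrt{kL}+L)/\delta^2$. After multiplying both lengths by a constant we have $n_2\ge L$, so (9) applies and gives $mn^3\gtrsim k^2L/\delta^4$. Hence $n\gtrsim n_*$. ∎
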